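# Exact Line Search Can Destroy the Approximation Guarantee for Fractional Global Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Albrecht's algorithm for fractional global routing visits the nets in a fixed cyclic order and uses exponential edge weights with a rate $\epsilon$. He proposed choosing every step size optimally by the Newton method and asked for a polynomial bound on the number of phases. We show that no bound exists if the parameters are independent of the instance. For all parameters and every $r$, there is an instance with two-terminal nets, whose widths depend on net and edge, on which the congestion is at least $r$ times the optimum after every phase. We then determine the cost of the line search when a minimal Steiner tree is recomputed at every step. With $k$ nets, $m$ edges, and an optimum between $3/4$ and $1$, the worst limiting ratio is $\Theta(1+\epsilon k)$ for $\epsilon\le 1/\ln k$. If $m$ exceeds a fixed power of $k$, a 2-approximation takes $\Theta(k\ln m)$ phases in the worst case with the best $\epsilon\le1$, compared with $O(\ln m)$ without line search. A simple cap on the step size removes the factor $k$.**

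***Index Terms*—Global routing, line search, lower bounds, multicommodity flow.**

## I. Introduction

THE linear relaxation of global routing can be solved approximately by routing the nets again and again under edge weights that grow exponentially with the load. Albrecht [1] obtained such an algorithm from the method of Garg and Könemann [2]. Following Fleischer [3], he reuses a Steiner tree until its length has grown by a given factor. For constant accuracy and an optimum close to one, $O(\ln m)$ phases suffice.

In phase $p$, this algorithm gives the selected tree a share $1/p$ of its net. Like Goldberg *et al.* [4], Albrecht found it better in practice to use the share that minimizes the potential. Edge weights can then decrease, and the analysis no longer applies. He posed a polynomial bound on the number of phases of this variant as an open problem [1, Sec. V].

Müller *et al.* [5] and Blankenburg [6] extended and sharpened the method for min-max resource sharing. Blankenburg's bound is optimal within a natural class of algorithms, by an argument based on Klein and Young [7]. Radzik [8] and, for mixed constraints, Kolmogorov [9] showed that a cyclic order of the commodities achieves the bounds known for a random order. These analyses use steps of controlled size. To our knowledge, the problem for optimal steps has remained open.

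For a fixed smooth convex objective, Beck *et al.* [10] prove convergence of the cyclic block conditional gradient method. Sun and Ye [11] show that cyclic coordinate descent can be polynomially slower than its randomized version. In routing, however, the potential becomes steeper in every phase. Multiplicative weights are known to cycle in congestion games with large learning rates [12], whereas our examples exist for every rate, however small.

We answer Albrecht's question negatively for the parameters of [1, Theorem 2], and for all other parameters that are independent of the instance. Each optimal step leaves a potential no larger than the standard step would, yet the congestion can remain arbitrarily far above the optimum forever. We also prove a polynomial bound when trees are always recomputed and $\epsilon$ is inversely proportional to the number of nets. For a 2-approximation on sufficiently large graphs, our examples show that this bound is tight.

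The construction uses the known principle that many projections onto slowly turning subspaces move a vector with little loss (see, for example, [13]). Here the loss is a relative entropy, as for the projections of Csiszár [14]. In the upper bound, we compare the movement during a phase with the decrease of the objective by the Cauchy–Schwarz inequality, as in [10].

Section II defines the algorithm. Section III describes the main instance, and Section IV analyzes it. Section V makes the solution bad in every phase. Section VI gives the upper bounds and proves their tightness in the cases mentioned above.

## II. Problem Formulation

We are given a graph with a set $E$ of $m$ edges, capacities $c(e)$, and nets $i=1,\dots,k$ with widths $w_{i,e}$. Put $a_{i,e}:=w_{i,e}/c(e)$. As in [1], the set $\mathcal T_i$ of admissible Steiner trees contains only trees on which $a_{i,e}\le1$. A fractional routing distributes one unit of flow over $\mathcal T_i$ for each $i$. The *load* of an edge is
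$$L_e:=\sum_{i,\,T\in\mathcal T_i:\,e\in T}a_{i,e}x_{i,T},$$
and $\lambda^*$ is the minimum of $\max_eL_e$ over all fractional routings.

The algorithm works with unnormalized flows: after phase $p$, each net has $p$ units. The edge *weights*, the *potential*, and the *length* of a tree are
$$u(e):=\exp(\epsilon L_e),\qquad \Phi:=\sum_{e}u(e),\qquad \operatorname{len}_i(T):=\sum_{e\in T}a_{i,e}u(e).$$
The dual variables of [1] are $y_e=u(e)/c(e)$. Fig. 1 shows the algorithm of [1, Sec. V]. Its update is
$$x_i:=(1-\sigma)\frac{p}{p-1}\,x_i+\sigma p\,\mathbf 1_{T_i}.\tag{1}$$
The *standard step* $\sigma=1/p$ adds one unit to $T_i$.

```
(1) Set x := 0.
(2) For p := 1, 2, ... and, within phase p, for i := 1 to k
(3)    If p = 1 or len_i(T_i) > (1+γε) z_i
(4)       Let T_i be a shortest admissible tree; set z_i := len_i(T_i).
(5)    If p = 1, put one unit of flow on T_i.
(6)    Otherwise apply update (1) with the σ in [0,1] that minimizes Φ.
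```
Fig. 1. The algorithm with optimal step sizes and parameters $\epsilon>0$, $\gamma\ge0$.

We call this the *lazy* algorithm. The *eager* algorithm executes line 4 at every visit. The maximum relative congestion after phase $p$ is $\lambda_p:=\max_eL_e/p$. We omit the stopping rule and study the whole sequence $\lambda_p$.

If all flow of net $i$ is already on $T_i$, it stays there. Moreover, $\Phi$ is convex and $\partial\Phi/\partial x_{i,T}=\epsilon\operatorname{len}_i(T)$. This gives the following description of line 6.

*Shifting rule:* Suppose net $i$ has flow only on $T_i$ and on one other tree $T$. Its flow is first scaled by $p/(p-1)$. Flow is then shifted from $T$ to $T_i$ for as long as $T_i$ is shorter and $T$ still carries flow.

## III. An Instance with Persistent Congestion

*Theorem 1:* There is an absolute constant $C'$ with the following property. For $0<\epsilon\le1$ and even $R\ge4$, there are an instance and a number $P_0=O(\epsilon^{-1}\ln(R/\epsilon))$ such that:

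1. The graph is a grid with four rows and $O(R)$ edges. There are $O(R(\epsilon^{-1}+\ln R))$ two-terminal nets, and $3/4\le\lambda^*\le1$.
2. The eager algorithm has $\lambda_p\ge R/20$ for all $p\ge3P_0$.
3. The same holds for the lazy algorithm if $R\ge\max\{\gamma,\ C'\epsilon^{-1}\ln(2/\epsilon)\}$.

The idea is to concentrate almost all the weight of $2R$ cyclically numbered *ring edges* on one of them. A *pump* net multiplies this peak by $\exp(\epsilon/8)$. A group of $n$ *carrier* nets then passes the peak to the next ring edge and loses only a fraction $O(1/n)$ of it. Each edge meets one pump per phase, but the peak meets $R$. *Lifter* nets avoid the peak by taking wasteful routes, and so raise all other ring edges at the same rate.

To keep the carriers from running out of flow, we send their flow back in every second phase, when the peak is on the opposite side of the ring. A *clock* and a *switch* start the process once enough flow has accumulated.

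### A. Parameters

Let $C$ be a sufficiently large absolute constant. Put
$$n:=\lceil C(\epsilon^{-1}+\ln R)\rceil,\qquad N:=4Rn,\qquad h:=\lceil\ln N\rceil,$$
$$\alpha:=10^{-4},\qquad P_0:=\Big\lceil\frac{\ln N}{\alpha\epsilon}\Big\rceil,\qquad \kappa:=N^{-5},\qquad\eta:=N^{-8}.$$
Then $\ln N\le n$ and $P_0\le N^2/2$. In Section IV, the constants in $O(\cdot)$ are independent of $C$. Thus a term $O(1/n)$ is an arbitrarily small multiple of $\epsilon$.

Choose a rational $\nu$ with
$$(P_0-\tfrac23)\epsilon\nu\le\ln2\le(P_0-\tfrac13)\epsilon\nu.\tag{2}$$
In particular, $\epsilon\nu\ge N^{-2}$ and $\nu\le\alpha$.

For the carriers, define
$$\omega_q:=\frac{q^2}{(n-q)^2}\quad(1\le q<n),\qquad\omega_n:=N^{11},\qquad\theta_q:=\frac{\omega_q}{1+\omega_q},$$
$$d_1:=d_n:=h,\qquad d_q:=\frac1q+\frac1{n-q}\quad(1<q<n),\qquad w_q:=\frac{d_q}{200h}.$$
We have $\sum_qd_q\le4h$ and $d_q\ge4/n$. Hence
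$$\sum_qw_q\le\frac1{50},\qquad w_q\ge N^{-2},\qquad\epsilon w_qP_0\ge25d_q.\tag{3}$$
Finally, let $\mu:=1/8+\sum_qw_q\theta_q$ and $\mu':=\mu+\eta R/2$. Both lie in $[1/8,1/6]$.

### B. Edges and Nets

All capacities are one. The *special edges* are the ring edges $e_j$, the *brake edges* $b_j$, edges $b'_j$, and three edges $f_1,f_2,f_3$. The index $j$ is taken modulo $2R$. Let $E_j$ be the set of the $R$ ring edges whose index has the parity of $j$. Table I lists the special edges on each path.

TABLE I. THE NETS AND THEIR PATHS

| Net | Path | Special edges, with widths in parentheses |
|---|---|---|
| Clock | only | all $b'_j$ $(1/4)$; $f_1$ $(3/4+\nu)$; $f_2$ $(3/4)$; $f_3$ $(\mu+6\alpha)$ |
| Switch | $Q_1$ | all $b_j$ $(1/4)$; $f_1$ $(\kappa)$ |
| | $Q_2$ | all $b'_j$ $(1/4)$; $f_2$ $(2\kappa)$; $e_0$ $(7\alpha)$; $e_R$ $(\kappa)$ |
| | $Q_3$ | all $b'_j$ $(1/4)$; $f_2$ $(2\kappa)$; $f_3$ $(\kappa)$ |
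| Lifter $j$, $0\le j<R$ | low | all of $E_j$ $(\eta)$ |
| | high | all of $E_{j+1}$ $(1)$ |
| Pump $j$, $0\le j<R$ | only | $e_j$ and $e_{j+R}$ $(1/8)$ |
| Carrier $(j,q)$, $0\le j<2R$, $1\le q\le n$ | home | $e_j$ $(w_q\theta_q)$ |
| | away | $e_{j+1}$ $(w_q(1-\theta_q))$; $e_{j+R}$ and $e_{j+R+1}$ $(\kappa w_q)$; $b_j$ $(2w_q)$ |

*Group* $j$ consists of the carriers $(j,1),\dots,(j,n)$ in this order. A phase visits the clock, then the switch, and then $R$ *slots* $j=0,\dots,R-1$. Slot $j$ consists of lifter $j$, pump $j$, group $j$, and group $j+R$. The number of nets is $2+R(2n+2)\le N$.

Place all special edges except $f_3$ in the second row of the grid, with the ring edges to the left of the others. They are vertex-disjoint from each other and from the two ends of the row. These ends are the terminals of every net. Place $f_3$ in the fourth row, below the ring edges.

The first path of a net follows the first row and descends to traverse its special edges. The second path follows the third row in the same way. Path $Q_3$ passes below the ring edges along the fourth row and then joins $Q_2$.

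On the nonspecial edges of its paths, called *connectors*, a net has width $N^{-20}$. On every edge outside its paths it has width $2$, which makes that edge inadmissible. The admissible paths are then exactly those in Table I. The grid has at most $N$ edges, so in phase $p$ the connectors contribute at most
$$N^{-19}\exp(\epsilon p/25)\tag{4}$$
to the length of any path.

The clock forces $\lambda^*\ge3/4$. Using $Q_3$, the low paths, and the home paths shows that $\lambda^*\le1$. This proves part 1 of Theorem 1.

## IV. Analysis of the Instance

### A. The Start

*Lemma 1:* Consider the eager algorithm, or the lazy algorithm with $\gamma\le R$. There is a phase $P\in[P_0,1.01P_0]$ such that all nets use only their first paths before phase $P$, and the switch moves all its flow to $Q_2$ in phase $P$. Moreover, at its visit in any phase $p\ge P_0$, path $Q_1$ is longer than $Q_3$ for every distribution of the flow.

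*Proof:* Consider a visit in phase $p$, and suppose that only first paths have been used so far. Every ring edge has load in $[\mu'(p-1),\mu'p]$. The ring weights therefore agree within a factor of two, and by (4) a lifter finds its low path shorter. A carrier sees $u(b_j)=\exp(\epsilon p/4)\ge u(e_j)$ and finds its home path shorter.

Now consider the switch. For $p<P_0$, (2) gives
$$u(f_1)/u(f_2)\le\exp(\epsilon(\nu+\kappa)p)\le2\exp(-N^{-2}/3+N^{-3})<2.$$
Also, $u(b'_j)=\exp(\epsilon p/4)$ exceeds $u(b_j)$ by the factor $\exp(\epsilon/4)$, and this difference outweighs (4). Hence $Q_1$ is shortest.

For $p\ge P_0$ and any distribution of the flow,
$$u(f_1)/u(f_2)\ge\exp(\epsilon(\nu-2\kappa)P_0)\ge2+N^{-3}.$$
Thus $\kappa u(f_1)-2\kappa u(f_2)\ge N^{-8}\exp(3\epsilon p/4)$. The other edges of $Q_3$ have load at most $p/2$ and contribute at most $N\exp(\epsilon p/2)$. Since $\epsilon p\ge10^4\ln N$, path $Q_1$ is longer than $Q_3$. The same argument applies to $Q_2$ while all other nets are on their first paths.

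Let $P$ be the first phase $p\ge P_0$ in which the switch recomputes its path. By the shifting rule, it then leaves $Q_1$ completely. For the eager algorithm, $P=P_0$. For the lazy algorithm, the special edges account for at least half the length of $Q_1$, and their weights grow by a factor of at least $\exp(\epsilon/4)$ per phase. As $1+\gamma\epsilon<N$, we get $P\le P_0+4\epsilon^{-1}\ln(2N)\le1.01P_0$. Consequently,
$$\ln N\le\alpha\epsilon P\le1.02\ln N.\tag{5}$$

Just before this visit, all ring edges have weight $B^*:=\exp(\epsilon\mu'(P-1))$, which is within a factor of two of $\exp(\epsilon\mu P)$. The ring edges and connectors contribute at most $B^*$ to $Q_2$. By (5), $\kappa u(f_3)\ge NB^*/2$. Hence $Q_2$ is selected. ■

### B. The Moving Peak

Number the slots consecutively by $t=0,1,2,\dots$, starting with the first slot of phase $P$. In slot $t$, we call group $t$ *working* and group $t+R$ *returning*. Since $R$ is even, the lifter in this slot has its low path on $E_t$ and its high path on $E_{t+1}$. Let $Y_t$ be the weight of $e_t$ at the beginning of slot $t$.

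During slot $t$, define the *base weight*
$$B_j:=\exp\big(\epsilon\,[\,\mu(P-1+t/R)+\text{current load of the lifters on }e_j\,]\big).$$
It depends only on the parity of $j$. Let $v_j$ be the weight that $e_j$ would have if all carriers were entirely at home and the switch avoided the ring. Then $|\ln(v_j/B_j)|\le\epsilon\mu\le1/6$.

The *displacement* $s_{j,q}$ of a carrier is $\epsilon w_q$ times the flow on its away path. We have
$$u(e_j)=v_j\exp(I_j-D_j+Z_j),\tag{6}$$
where
$$I_j:=\sum_q(1-\theta_q)s_{j-1,q},\quad D_j:=\sum_q\theta_qs_{j,q},\quad Z_j:=\kappa\sum_q(s_{j-R,q}+s_{j-R-1,q}).$$
While the switch is on $Q_2$, we add $7\alpha\epsilon P$ to $I_0$ and $\kappa\epsilon P$ to $Z_R$.

If all $s_{j,q}\le20d_q$, then $0\le Z_j\le1/N$, and therefore
$$I_j\le D_j\ \Rightarrow\ u(e_j)\le2B_j,\qquad D_j=0\ \Rightarrow\ u(e_j)\ge B_j/2.\tag{7}$$
While the switch avoids $Q_1$, a brake edge has load at most $p/25$ in phase $p$. Since $B_j\ge\exp(\epsilon(p-1)/8)$, brake edges and connectors together contribute at most
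$$N^{-20}\min\{B_0,B_1\}\tag{8}$$
to any path of a lifter or carrier.

*Lemma 2:* Suppose that every visit from slot $0$ on uses a shortest path. At the beginning of every slot $t$, the following hold.

(a) Groups $t,\dots,t+R-1$ are entirely at home, and $s_{j,q}\le20d_q$ for all $j,q$.

(b) $I_j\le D_j$ for all $j\not\equiv t\pmod{2R}$.

(c) $N^6\le Y_t/B_t\le\exp(-\epsilon/2)N^{10}$ and $N^6\le Y_t/B_{t+1}\le N^{10}$.

(d) The switch is entirely on $Q_2$ if $t<R$, and entirely on $Q_3$ otherwise.

Furthermore, $\epsilon/10\le\ln(Y_{t+1}/Y_t)\le\epsilon/6$.

*Proof:* For $t=0$, all displacements vanish, $B_0=B_1=B^*$, and (5) gives $N^7\le Y_0/B^*\le N^{7.2}$. Assume the assertions up to the beginning of slot $t$. We follow this slot.

*Step 1: the lifter and the pump.* The lifter multiplies all weights within a parity class, and the base weight of that class, by a common factor. In particular, it preserves $u(e_t)/B_t$.

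By (7) and (8), for every split of its flow, the low path has length in $[\eta u(e_t),2\eta u(e_t)]$ and the high path has length in $[B_{t+1}/2,3RB_{t+1}]$. So the low path is strictly shorter if $u(e_t)/B_{t+1}\le N^7$, and the high path is strictly shorter if $u(e_t)/B_{t+1}\ge N^9$.

Let $\rho$ and $\rho'$ be the values of $\ln(u(e_t)/B_{t+1})$ before and after the visit. Let $\Delta$ be the change of the flow on the high path. Then
$$\rho'=\rho-\epsilon\Delta+\epsilon\eta(1-\Delta).$$
Scaling alone would give $0\le\Delta\le1$. We claim that
$$6\ln N\le\rho'\le10\ln N-\epsilon.\tag{9}$$

Suppose $\rho'<6\ln N$. Then $\Delta>0$ by (c). The low path is shorter after the visit, so nothing was shifted to the high path, and $\Delta\le1$. Thus $\rho\le\rho'+\epsilon\le7\ln N$, and the low path was selected. As it is still shorter, it has received all the flow. This contradicts $\Delta>0$.

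Suppose $\rho'>10\ln N-\epsilon$. Then $\Delta<1$ by (c). The high path is shorter after the visit, so nothing was shifted to the low path, and $\Delta\ge0$. Thus $\rho\ge\rho'-\epsilon\eta\ge9\ln N$. The high path was selected and has received all the flow, which contradicts $\Delta<1$.

This proves (9). The lifter changes $\ln u(e_t)$ by
$$\epsilon\eta(1-\Delta)=\frac{\eta(\rho'-\rho+\epsilon)}{1+\eta}=O(1/N).$$
For the rest of the slot we therefore have
$$N^{-10}Y_t/2\le B_j\le2N^{-6}Y_t\quad\text{for all }j.\tag{10}$$
The pump then multiplies $u(e_t)$ by $\exp(\epsilon/8)$.

*Step 2: the returning group.* This group comes directly before or directly after the working group. It affects $e_t$ and $e_{t+1}$ only through $Z_t$ and $Z_{t+1}$, so it changes their weights by factors $\exp(O(1/N))$. One of these two edges has weight at least $Y_t/2$ throughout. This is $e_t$ if the returning group comes first, and $e_{t+1}$, by Step 3, if it comes second. Hence the away path of carrier $(t+R,q)$ has length at least $w_qN^{-5}Y_t/2$.

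By (a) and (d), $I_{t+R}=0$. By (7), (8), and (10), the home path has length at most $5w_qN^{-6}Y_t$ for every split of the flow. Each carrier therefore returns home completely. This preserves (b), since $I_{t+R}=0$ and $I_{t+R+1}$ does not increase.

*Step 3: the working group.* Write
$$U:=u(e_t),\quad V:=u(e_{t+1}),\quad S:=U+V,\quad\omega:=V/U,\quad\varphi:=V/S.$$
When the group is reached, $\ln(S/Y_t)=\epsilon/8+O(1/N)$ and $N^{-11}\le\omega\le N^{-5}$, whether or not Step 2 has taken place.

Scaling the flow of carrier $q$ and shifting it to displacement $s$ replaces $(U,V)$ by
$$\big(U\exp(\theta_q(\epsilon w_q-s)),\ V\exp((1-\theta_q)s)\big).\tag{11}$$
In particular, $\ln\omega$ increases by $s-\epsilon w_q$. By (3), there is enough flow for every $s\le20d_q$. In this range, (7), (8), and (10) show that the away length minus the home length equals
$$w_q\big(S(\varphi-\theta_q)+\chi\big),\qquad\text{where }-N^{-23}Y_t\le\chi\le9N^{-11}Y_t.\tag{12}$$

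We prove by induction on $q$ that the carrier selects its away path, stops at some $s<20d_q$, and, if $q<n$, leaves
$$|\ln(\omega/\omega_q)|\le1/N.\tag{13}$$

We first bound the change of $S$. Let
$$\mathrm{KL}(\theta\|\varphi):=\theta\ln\frac\theta\varphi+(1-\theta)\ln\frac{1-\theta}{1-\varphi}\ge0.$$
Up to a term depending only on $\theta$, the quantity $\ln(U^{1-\theta}V^\theta)$ equals $\ln S-\mathrm{KL}(\theta\|\varphi)$. For $\theta=\theta_q$, it does not decrease under (11). Hence, at any point of the visit, $\ln S$ has fallen by at most $K_q:=\mathrm{KL}(\theta_q\|\varphi)$. Here and in the following three estimates, $\varphi$ and $\omega$ have their values from before the visit.

- For $q=1$, we have $\varphi<\theta_1$. Thus $K_1\le\theta_1\ln(1/\varphi)=O(n^{-2}\ln N)=O(1/n)$.
- For $1<q<n$, we have $d_q\le\ln(\omega_q/\omega_{q-1})\le4d_q$. By (13) for $q-1$, the number $z:=\ln(\omega_q/\omega)$ lies in $[d_q/2,5d_q]$. Also, $d_q\le2$ and $\theta_q(1-\theta_q)\le4/(nd_q)^2$. Using $\ln y\le y-1$, we obtain
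$$K_q\le\frac{(\theta_q-\varphi)^2}{\varphi(1-\varphi)}=2\theta_q(1-\theta_q)(\cosh z-1)=O(n^{-2}).$$
- For $q=n$, we have $\varphi<\theta_n$. Thus $K_n\le\ln(1/\varphi)\le1/\omega=O(n^{-2})$.

These losses sum to $O(1/n)$. In the other direction, scaling raises $\ln S$ by at most $\epsilon w_q$. While flow is being shifted, (12) gives $dS/ds=S(\varphi-\theta_q)\le N^{-23}Y_t$. By (3), throughout the visits so far and as long as $s\le20d_q$,
$$\frac\epsilon8-O(1/n)\le\ln\frac S{Y_t}\le\frac\epsilon8+\frac\epsilon{50}+O(1/N).\tag{14}$$
In particular, $Y_t/2\le S\le2Y_t$ and $|\chi|/S\le N^{-10}$.

Let $q<n$. Then $\theta_q(1-\theta_q)\ge N^{-2}$. Hence (12) has the sign of $\ln(\omega/\omega_q)$ whenever this logarithm has absolute value at least $1/N$. Before the visit, the logarithm is below $-1/N$, and scaling lowers it further. The away path is therefore selected, and shifting stops with (13). The displacement needed is at most $11\ln N+1$ for $q=1$, and at most $7d_q$ for $1<q<n$. Both are below $20d_q$.

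Let $q=n$. Before the visit, $1-\varphi\ge N^{-2}$, so the away path is again selected. By (12), shifting continues while $U>S(1-\theta_n)+\chi$. The right-hand side lies between $N^{-11}Y_t/5$ and $11N^{-11}Y_t$. Thus $\omega$ never exceeds $10N^{11}$, and shifting stops with $s\le12\ln N<20d_n$. This completes the induction on $q$.

At the end, $U\le11N^{-11}Y_t<v_t$ by (10). Now (6) gives $I_t\le D_t$, and (14) holds with $V$ in place of $S$. We also record that $\theta_qU\ge N^{-3}Y_t$ before each visit. The home path of a working carrier then has length at least $N^{-5}Y_t$.

*Step 4: the switch.* If $R$ divides $t+1$, a new phase $p=P+(t+1)/R$ begins. Path $Q_2$ contains $e_{t+1}\in\{e_0,e_R\}$ with width at least $\kappa$. By the growth already proved and (5), for every distribution of the flow of the switch,
$$u(e_{t+1})\ge\tfrac12Y_0\exp(\epsilon(t+1)/10)\ge\tfrac14N^7\exp\big(\epsilon\mu P+\tfrac25\epsilon(p-P)\big),$$
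$$u(f_3)\le2N^{6.2}\exp\big(\epsilon\mu P+\tfrac14\epsilon(p-P)\big).$$
Together with (4) and Lemma 1, this shows that $Q_3$ is the unique shortest path. The switch moves entirely to $Q_3$ in phase $P+1$ and stays there. The move lowers $I_0$ and changes $\ln u(e_R)$ by $O(1/N)$.

We have now established (a), (b), and (d) for $t+1$. The bounds on $Y_{t+1}/Y_t$ follow from (14).

It remains to check (c). Passing to slot $t+1$ multiplies both base weights by $\exp(\epsilon\mu/R)\le\exp(\epsilon/20)$. Thus each new ratio $Y_{t+1}/B_j$ exceeds the value of $u(e_t)/B_j$ just after the lifter by a factor in $[1,\exp(\epsilon/2)]$. Now (c) follows from (9) and from the fact that the lifter preserved $u(e_t)/B_t$. ■

### C. Reused Paths

The next lemma shows that line 3 of Fig. 1 does not disturb this process.

*Lemma 3:* If $R\ge\max\{\gamma,20P_0\}$, the lazy algorithm uses a shortest path at every visit from slot $0$ on.

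*Proof:* We use induction on the visits, so the estimates in the proof of Lemma 2 hold up to the current visit. Since $1+\gamma\epsilon<N$, it suffices to show that the stored path is shortest or has length at least $Nz_i$.

In phase $P$, each lifter and carrier has stored its first path, and $z_i$ was recorded when all ring weights were at most $B^*$. Recall that $Y_t\ge N^7B^*$.

- For a returning carrier, the stored path is shortest.
- For a working carrier, $z_i\le B^*$, while the current length is at least $N^{-5}Y_t\ge N^2B^*$.
- For a lifter, $z_i\le\eta NB^*$, while the current length is at least $\eta Y_t$.

For later phases, note that when a lifter or carrier is visited in slot $t$, its longer path has length at least $N^{-8}Y_t$ and its shorter path has length at most $Y_t$. For $t\ge R$, it follows that
$$z_i\le Y_{t-R}\le\exp(-\epsilon R/10)Y_t\le N^{-10}Y_t.$$
Hence, if the longer path is stored, line 4 is executed.

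In phase $P+1$, the switch has stored $Q_2$ with $z_i\le\exp(\epsilon P)$. The current length of $Q_2$ is at least
$$\tfrac12\kappa Y_0\exp(\epsilon R/10)\ge\exp(2\epsilon P_0)\ge Nz_i.$$
From then on it stores $Q_3$, which is shortest. ■

*Proof of Theorem 1:* Lemma 2 applies to the eager algorithm. For fixed $C$, we have $P_0=O(\epsilon^{-1}\ln(R/\epsilon))$. If $C'$ is large enough, the condition in part 3 therefore implies $R\ge20P_0$, and by Lemma 3, Lemma 2 also applies to the lazy algorithm.

After phase $p\ge P$, some ring edge has weight at least $\exp(\epsilon R(p-P+1)/10)$. For $p\ge3P_0\ge2P$, this gives $\lambda_p\ge R/20$. ■

## V. Failure in Every Phase

The instance of Section III has good solutions in its early phases. We now rule out early stopping, and also the option of returning the best solution seen.

*Theorem 2:* For all $\epsilon>0$, $\gamma\ge0$, and integers $r\ge2$, there is an instance with two-terminal nets and $\lambda^*\le1$ on which both the lazy and the eager algorithm satisfy
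$$\lambda_p\ge r\lambda^*\qquad\text{for every }p\ge1.$$
If $\epsilon\le1$, then in addition $\lambda^*\ge3/4$, and for fixed $r$ and $\gamma$ the numbers of edges and nets are polynomial in $1/\epsilon$.

*Proof:* Let $H(r,M)$ be the following instance on a cycle with $M+1$ edges of unit capacity. There are $r$ nets between the ends of one edge $e^*$. Each has width $1$ on $e^*$ and width $1/r$ on the other edges. The optimum is $r/(r+1)$.

While all flow is on $e^*$, this edge has length less than $\exp(\epsilon rp)$ at each visit in phase $p$, and the other path has length $M/r$. Hence
$$\lambda_p=r\qquad\text{for all }p\le\frac{\ln(M/r)}{\epsilon r}.\tag{15}$$

For $\epsilon\le1$, take the instance of Theorem 1 with the least even $R\ge20r$ that satisfies part 3. Add a disjoint copy of $H(r,M)$ with $M:=\lceil r\exp(3\epsilon rP_0)\rceil=N^{O(r)}$. The two components do not influence each other. The cycle has congestion $r$ up to phase $3P_0$, and the grid has congestion at least $r$ from then on.

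For $\epsilon>1$, take the instance for the parameters $1$ and $\gamma\epsilon$, and divide all admissible widths by $\epsilon$. The flows and weights in the run are unchanged, and so are the ratios $\lambda_p/\lambda^*$. ■

The parameter $\epsilon$ in [1, Theorem 2] depends only on $\gamma$ and on the desired accuracy. That theorem therefore does not extend to optimal step sizes, whatever bound on the number of phases is substituted.

## VI. Polynomial Bounds and Their Tightness

Our examples need more nets as $\epsilon$ decreases. The next theorem shows that this is unavoidable if the trees are nearly shortest. It also shows how to keep a line search without paying for the number of nets.

*Theorem 3:* Let $\epsilon\le1$, and suppose that each visit uses a tree whose current length is at most $\beta$ times the minimum. Put $A:=\beta\epsilon(1+\epsilon)\lambda^*$.

(a) If $A<1$, optimal step sizes give
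$$\lambda_p\le\frac{\ln m}{\epsilon p}+\frac1\epsilon\left[\frac A{1-A}+\frac k8\Big(\frac A{1-A}\Big)^2\right].$$

(b) Let $1\le K\le1/\epsilon$ and $(2K+1)A\le1$. If $\Phi$ is minimized only over $0\le\sigma\le\min\{1,K/p\}$, then
$$\lambda_p\le\frac{\ln m}{\epsilon p}+\frac{\beta(1+\epsilon)\lambda^*}{1-2KA}.$$

*Proof:* Initially $\Phi=m$, and after phase $p$ we have $\epsilon p\lambda_p\le\ln\Phi$. It suffices to bound the increase of $\ln\Phi$ in one phase.

At the visit of net $i$, let $u$ be the weights before the step, $\tilde u$ the weights that the standard step would give, and $u'$ the actual new weights. Let $\Phi,\tilde\Phi,\Phi'$ be their sums and $\pi,\tilde\pi,\pi'$ the corresponding probability vectors. Put
$$g_i:=\tilde\Phi/\Phi-1,\qquad\delta_i:=\ln(\tilde\Phi/\Phi'),\qquad\tau_i:=\mathrm{tv}(\pi,\pi'),$$
where $\mathrm{tv}(\pi,\pi'):=\sum_e(\pi'_e-\pi_e)^+$ is the total variation distance. All three quantities are nonnegative. With $G:=\sum_ig_i$ and $D:=\sum_i\delta_i$, the phase increases $\ln\Phi$ by at most $G-D$.

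Let $\bar\pi_e$ be the largest value of $\pi_e$ before any visit of the phase. Then $\sum_e\bar\pi_e\le1+\sum_i\tau_i$. Let $x^*$ be an optimal fractional routing. Since $\exp(z)\le1+z+z^2$ on $[0,1]$,
$$g_i\le\epsilon(1+\epsilon)\frac{\operatorname{len}_i(T_i)}\Phi\le\beta\epsilon(1+\epsilon)\sum_Tx^*_{i,T}\sum_{e\in T}a_{i,e}\bar\pi_e.$$
Summing over the nets yields
$$G\le A\Big(1+\sum_i\tau_i\Big).\tag{16}$$

(a) As $\tilde u\ge u$, we have $\mathrm{tv}(\pi,\tilde\pi)\le1-\Phi/\tilde\Phi\le g_i$. The logarithms of the weights are affine in $\sigma$. At the optimal step, the derivative of $\Phi$ toward the standard step is nonnegative, that is,
$$\sum_eu'(e)\ln\frac{\tilde u(e)}{u'(e)}\ge0.$$
Equivalently, $\mathrm{KL}(\pi'\|\tilde\pi):=\sum_e\pi'_e\ln(\pi'_e/\tilde\pi_e)\le\delta_i$. This also holds in the first phase, where $u'=\tilde u$.

Pinsker's inequality $2\,\mathrm{tv}^2\le\mathrm{KL}$ [15] now gives $\tau_i\le g_i+\sqrt{\delta_i/2}$. By Cauchy–Schwarz, $\sum_i\tau_i\le G+\sqrt{kD/2}$. With $\hat A:=A/(1-A)$, (16) implies
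$$G-D\le\hat A+\hat A\sqrt{kD/2}-D\le\hat A+k\hat A^2/8.$$

(b) Put $W:=\sum_e(u'(e)-u(e))^+$. If $p=1$ or $\sigma\le1/p$, no weight decreases, and $W=\Phi'-\Phi\le g_i\Phi$. Otherwise, only $T_i$ gains flow, and it gains at most $K$ units. Since $\exp(z)-1\le2z$ on $[0,1]$, we then have $W\le2\epsilon K\operatorname{len}_i(T_i)\le2Kg_i\Phi$.

If $\Phi'\ge\Phi$, then $\tau_i\le W/\Phi$. If $\Phi'<\Phi$, then
$$\tau_i\le\frac1\Phi\sum_e(u(e)-u'(e))^+=\frac{W+\Phi-\Phi'}\Phi\le\frac W\Phi+\delta_i.$$
Thus $\tau_i\le2Kg_i+\delta_i$, and (16) gives $G\le A(1+D)/(1-2KA)$. The coefficient of $D$ is at most one, so $G-D\le A/(1-2KA)$. ■

Suppose that $\beta=1$, $\lambda^*\le1$, and $0<\epsilon_0\le1$. With $\epsilon:=\epsilon_0/(8k)$, part (a) gives
$$\lambda_p\le(1+\epsilon_0)\lambda^*\qquad\text{for all }p\ge\frac{16k\ln m}{\epsilon_0^2\lambda^*}.\tag{17}$$
With the cap in part (b) and $\epsilon$ a small multiple of $\epsilon_0/K$, the number of phases is $O(K\ln m/(\epsilon_0^2\lambda^*))$. For constant $K$, this is the bound of [1] for standard steps. Without the cap, the factor $k$ is necessary.

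*Corollary 1:* There is a constant $c$ such that the following hold for the eager algorithm on instances with $k\ge c$ nets and $3/4\le\lambda^*\le1$.

(a) For $\epsilon\le1/\ln k$, the worst-case value of $\limsup_p\lambda_p/\lambda^*$ is $\Theta(1+\epsilon k)$.

(b) Let $m\ge k^c$. With the best choice of $\epsilon\in(0,1]$ as a function of $k$ and $m$, the worst-case number of phases until $\lambda_p\le2\lambda^*$ first holds is $\Theta(k\ln m)$.

*Proof:* The upper bounds follow from Theorem 3(a) and (17). For the lower bounds, we may pad an instance with unused edges and with nets that each have width $1/2$ on a private edge.

The lower bound in (a) is trivial if $\epsilon k$ is bounded. Otherwise, apply Theorem 1 with $R$ a sufficiently small multiple of $\epsilon k$, rounded to an even integer. Then $\ln R\le1/\epsilon$, so at most $k$ nets are needed.

For (b), let $c_1$ be a large constant. If $\epsilon\ge c_1/k$, use the construction of Theorem 2 with $r=3$ and $R=60$, which suffices for the eager algorithm. It has at most $k$ nets and $k^{O(1)}$ edges, and $\lambda_p\ge3$ in every phase. If $\epsilon<c_1/k$, use $H(3,\lfloor m/2\rfloor)$. By (15), $\lambda_p=3$ for $\Omega(k\ln m)$ phases. ■

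## VII. Conclusion

With parameters that are independent of the instance, optimal step sizes leave Albrecht's algorithm without any constant approximation ratio. If shortest trees are recomputed at every visit, choosing $\epsilon$ of order $\epsilon_0/k$ restores the guarantee. For a 2-approximation on large graphs, the resulting factor $k$ in the number of phases cannot be avoided. Capping the step at a constant multiple of $1/p$ removes this factor.

One case is not settled. For fixed $\gamma$ and $r$, our example for the lazy algorithm has $O(\epsilon^{-2}\ln(2/\epsilon))$ nets. It does not cover choices of $\epsilon$ that shrink faster than $\sqrt{(\ln k)/k}$. Theorem 3 does not cover them either, because line 3 no longer certifies a nearly shortest tree once weights can decrease.

The examples use large constants, a prescribed order of the nets, and widths that depend on both net and edge. They limit what can be proved about the Newton step, but they do not contradict its good performance on the chips studied in [1].

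## References

[1] C. Albrecht, "Global routing by new approximation algorithms for multicommodity flow," *IEEE Trans. Computer-Aided Design*, vol. 20, pp. 622–632, 2001.

[2] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," in *Proc. 39th Annu. Symp. Foundations of Computer Science*, 1998, pp. 300–309.

[3] L. K. Fleischer, "Approximating fractional multicommodity flow independent of the number of commodities," *SIAM J. Discrete Math.*, vol. 13, pp. 505–520, 2000.

[4] A. V. Goldberg, J. D. Oldham, S. Plotkin, and C. Stein, "An implementation of a combinatorial approximation algorithm for minimum-cost multicommodity flow," in *Proc. 6th Conf. Integer Programming and Combinatorial Optimization*, 1998, pp. 338–352.

[5] D. Müller, K. Radke, and J. Vygen, "Faster min–max resource sharing in theory and practice," *Math. Program. Comput.*, vol. 3, pp. 1–35, 2011.

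[6] D. Blankenburg, "Resource sharing revisited: Local weak duality and optimal convergence," in *Proc. 30th Annu. Eur. Symp. Algorithms*, 2022.

[7] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, vol. 44, 2015.

[8] T. Radzik, "Fast deterministic approximation for the multicommodity flow problem," *Math. Program.*, vol. 78, pp. 43–58, 1997.

[9] V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow," arXiv:2611.01920, 2026.

[10] A. Beck, E. Pauwels, and S. Sabach, "The cyclic block conditional gradient method for convex optimization problems," *SIAM J. Optim.*, vol. 25, 2015.

[11] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.

[12] G. Palaiopanos, I. Panageas, and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," arXiv:1703.01138, 2017.

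[13] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, 2017.

[14] I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.
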